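\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Stab}{\mathsf{Stab}}
\newcommand{\Fid}{F_{\mathsf{Stab}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
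\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Optimal certificates for stabilizer testing\\ with limited quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arunachalam and Schatzki showed that testing $n$-qubit stabilizer states with $k$ qubits of quantum memory takes $\Theta(n-k)$ copies. We ask whether an untrusted classical certificate, delivered along with the copies, can stand in for the missing memory, and how long it has to be. Let $s^*=n^2/4$ for $k\le n/2$ and $s^*=k(n-k)$ for $k\ge n/2$. We prove that $s^*$ is a sharp threshold.
\begin{enumerate}
\item With a certificate of $s^*+O(n)$ bits, a constant number of copies suffices.
\item With a certificate of $s^*-\Omega(n^2)$ bits, $\Omega(n)$ copies are necessary, as they are with no certificate at all.
\end{enumerate}
To leading order, then, the first $n/2$ qubits of memory do not shorten the certificate. For every $k<n$ we also determine the threshold up to a constant factor, as $\Theta(n(n-k))$. The same proof shows that CSS states form the largest family of stabilizer states, up to a factor $2^{o(n^2)}$, that can be tested from $o(n)$ copies without quantum memory. Our main tool is an inverse theorem: if few copies distinguish an ensemble of quadratic phase states from the uniform one, then few random stabilizers of the state allow one to predict a new one.
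\end{abstract}

\section{Introduction}

The cost of testing a property of a quantum state depends on how much quantum information the tester can carry from one copy to the next~\cite{CCHL21}. Stabilizer states give a clean example. Gross, Nezami and Walter~\cite{GNW21} tested them with six copies by storing a whole copy, and Hinsche and Helsen~\cite{HH25} tested them with $O(n)$ copies while storing nothing. Arunachalam and Schatzki~\cite{AS26} proved that with $k$ qubits of memory the complexity is $\Theta(n-k)$. Bittel, Eisert, Gong, Mele and Schatzki~\cite{BEGMS26} refined this to $\Theta(n-k+1/\varepsilon)$ at infidelity $\varepsilon$, and showed that $O(n)$ single-copy measurements even suffice for learning. So unless nearly a whole copy can be stored, testing is as expensive as learning.

In these results the tester is told nothing about its input. Often, though, whoever prepared the state knows it and can attach a classical label, which the tester may use without trusting. A complete description takes about $n^2/2$ bits and removes the need for memory, because a known stabilizer state can be verified from $O(1)$ copies~\cite{PLM18}. But the tester does not need to know which stabilizer state it holds, so a much shorter label might do. A label names a family of candidate states, and short labels require large families. This leads to two questions.
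\begin{quote}
\textbf{\emph{1.}} How many untrusted classical bits make up for $n-k$ missing qubits of memory?\\[1mm]
\textbf{\emph{2.}} How large can a family of stabilizer states be if it is testable with few copies and limited memory?
\end{quote}

We use the memory model of~\cite{AS26}. A protocol receives $t\ge1$ copies one at a time, and applies an arbitrary instrument to each copy jointly with its memory. Between copies it keeps $k$ qubits and an unlimited classical record. Write $\Stab$ for the set of $n$-qubit stabilizer states and $\Fid(\rho)=\max_{\phi\in\Stab}\bra\phi\rho\ket\phi$. Throughout, $0<\varepsilon\le1/2$.

\begin{definition}
A \emph{verifier} with certificate length $s$ assigns such a protocol to each string in $\{0,1\}^s$. Every stabilizer state must be accepted with probability at least $2/3$ for some string. Every pure state with $\Fid\le1-\varepsilon$ must be accepted with probability at most $1/3$ for every string.
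\end{definition}

\subsection{Main results}

We answer both questions, including the leading constant. Define
$$
s^*(n,k):=\begin{cases} n^2/4 & \text{if } k\le n/2,\\ k(n-k) & \text{if } k\ge n/2.\end{cases}
$$

\begin{theorem}[Sharp threshold for certificates]\label{thm:main}
Let $0\le k<n$.
\begin{enumerate}
\item There is a polynomial-time verifier with $k$ qubits of memory, $O(1/\varepsilon)$ copies and certificate length $s^*(n,k)+O(n)$. It is also sound against mixed inputs.
\item For every $\zeta>0$ there is a $c>0$ such that every verifier with $k$ qubits of memory and certificate length at most $s^*(n,k)-\zeta n^2$ uses at least $cn$ copies.
\end{enumerate}
\end{theorem}

For example, a verifier with no quantum memory and $0.251n^2$ bits needs $O(1)$ copies, while a verifier with $n/2$ qubits and $0.249n^2$ bits needs $\Omega(n)$. The second part of the theorem is empty when $n-k=o(n)$. A separate argument covers that range up to a constant factor.

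\begin{theorem}[All memory sizes]\label{thm:allk}
There is an absolute constant $c>0$ such that, for all $0\le k<n$, every verifier with $k$ qubits of memory and certificate length at most $cn(n-k)$ uses at least $c(n-k)$ copies.
\end{theorem}

\textbf{Prior work.} The case $s=0$ is the lower bound of~\cite{AS26}, which we use as a black box. Combining their estimates with the usual reduction (amplify, then guess the certificate) gives only $(s+1)t=\Omega(n-k)$, which says nothing for $s\ge n$. In the other direction, listing $n-k$ stabilizer generators costs about $(n^2-k^2)/2$ bits. Our model is the analogue for states of the non-interactive proofs of proximity of~\cite{GR18,CG18}. Jeronimo, Magrafta, Slote and Wu~\cite{JMSW24} study state testing with proofs but without a memory restriction. Caro et al.~\cite{CEH24} show that classical interaction with a prover does not help a memory-limited verifier when there is a single state to accept. Here there are many, and a certificate does help.

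We now turn to the second question. A protocol \emph{tests} a family $\mathcal S\subseteq\Stab$ if, with probability at least $2/3$, it accepts the members of $\mathcal S$ and rejects the pure states whose fidelity with every member is at most $1/2$.

\begin{theorem}[Largest testable families]\label{thm:family}
If $\mathcal S\subseteq\Stab$ can be tested with $k$ qubits of memory and $o(n)$ copies, then
$$
\log_2|\mathcal S|\le n^2/2-s^*(n,k)+o(n^2).
$$
The bound is attained with $O(1)$ copies. For $k\le n/2$ it is attained by the CSS states $|S|^{-1/2}\sum_{x\in S}\ket x$ with $S\le\F_2^n$. For $k\ge n/2$ it is attained by the products of a $k$-qubit and an $(n-k)$-qubit stabilizer state.
\end{theorem}

\textbf{Prior work.} The lower bounds of~\cite{HH25,AS26} concern the uniform distribution on all stabilizer states or all quadratic phase states, and rely on its symmetry. Theorem~\ref{thm:family} applies to arbitrary families, down to a $2^{-s^*+o(n^2)}$ fraction of $\Stab$. We know of no earlier bound of this kind.

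\subsection{Proof sketch of the upper bound}

Up to single-qubit Cliffords, the input is a graph state. Split its vertices into two parts. If the certificate lists the edges \emph{inside} two equal parts, the verifier can delete them. What remains is a bipartite graph state, which is equivalent to a CSS state, and an unknown CSS state can be tested with no memory. If the certificate instead lists the edges \emph{between} parts of sizes $k$ and $n-k$, what remains is a product state. For $k\ge n/2$ both factors fit in the memory. The two lists have lengths about $n^2/4$ and $k(n-k)$.

\subsection{Proof sketch of the lower bounds}

Fix a certificate and let $\cF$ be the set of quadratic phase states accepted with it. We show that the members of $\cF$ have short descriptions.
\begin{enumerate}
\item \textbf{Accepted sets do not look uniform.} Suppose some stabilizers are fixed, leaving substantially more than $k$ free qubits. By~\cite{AS26}, a uniformly random phase state on those qubits looks Haar random to the verifier, so it is rejected. Hence no part of $\cF$ looks uniform there.
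\item \textbf{Non-uniform ensembles are predictable.} Our inverse theorem (Theorem~\ref{thm:inverse}) turns this into a rule that predicts a new stabilizer from a few random ones. It makes no assumption on the size of the ensemble. We first show that if nothing can be predicted, then random stabilizers of the state are nearly uniformly distributed. We then pass from stabilizers to quantum copies using strong subadditivity.
\item \textbf{Each random stabilizer yields another.} Given $J$ random stabilizers, we run the rule on many different products of them. For $J\le m:=\min\{n-k,n/2\}$, this produces about $J$ further independent stabilizers.
\item \textbf{Counting.} So after $j\le m$ random stabilizers about $2j$ generators are known, and the next one costs $n-2j$ bits to describe. Summing gives $n^2/2-m(n-m)$ bits in total, and $m(n-m)=s^*$.
\end{enumerate}
Theorem~\ref{thm:allk} uses the first step together with an inequality of Evra, Kindler and Lifshitz~\cite{EKL24}.

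Several devices are borrowed. Lemma~\ref{lem:ssa} is modelled on the entropic Ruzsa inequalities~\cite{Tao10}, and Lemma~\ref{lem:tail} intersects a set with its translates as in~\cite{KK10}. Steps 3 and 4 form a compression argument in the style of~\cite{GT00}, and use the pairwise independence of linear combinations familiar from the Goldreich--Levin theorem~\cite{GL89}. The density increment in Section~\ref{sec:allk} follows the presampling method~\cite{Unr07,GLMWZ16}.

\subsection{Discussion and open questions}
\begin{enumerate}
\item \emph{\textbf{Nearly full memory.}} For $n-k=o(n)$ we locate the threshold only up to a constant factor. Is it $(1+o(1))k(n-k)$ when $n-k\to\infty$?
\item \emph{\textbf{Linearly many copies.}} How does the optimal length decrease with $\tau$ when the verifier has $\tau n$ copies?
\item \emph{\textbf{Quantum certificates.}} Our argument fixes the certificate. It does not cover a quantum certificate that the verifier partly measures before the copies arrive.
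\end{enumerate}

\section{Preliminaries}

Logarithms are in base $2$. We write $H$ for Shannon or von Neumann entropy, $\psi$ for $\ket\psi\bra\psi$, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm of an operator.

\subsection{Phase states and cells}

Let $V=\F_2^n$. Let $\Q(V)$ be the space of quadratic forms $q(x)=x^\top Ax$, which has dimension $N(n):=n(n+1)/2$. Put $B_q=A+A^\top$ and
$$
\ket{\psi_q}=2^{-n/2}\sum_{x\in V}(-1)^{q(x)}\ket x,\qquad Y_q(u)=(-1)^{q(u)}\X^u\Z^{B_qu}.
$$
The map $u\mapsto Y_q(u)$ is an isomorphism from $V$ to the stabilizer group of $\psi_q$, and $\psi_q=\E_uY_q(u)$. We call $u$ the $\X$-part of $Y_q(u)$. These operators lie in the real Pauli group $G(V)=\{\pm\X^u\Z^w\}$, which has order $2\cdot4^n$. Its irreducible representations are the defining one and the $4^n$ characters $\pm\X^u\Z^w\mapsto(-1)^{u\cdot b+w\cdot a}$.

For a subspace $U\le V$, the \emph{$U$-cell} of $q$ is the coset $[q]_U:=q+\Q(V/U)$. Two forms lie in the same $U$-cell exactly when their maps $Y_q$ agree on $U$, or equivalently on a spanning set of $U$. For $u\notin U$, a $U$-cell splits into $2^{n-\dim U}$ cells of $U+\spn(u)$.

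Fix a representative $q_0$ of every cell. The \emph{reduction} of a form $q$ in that cell is $\bar q=q-q_0\in\Q(V/U)$. We have $\ket{\psi_q}=W\ket{\psi_{\bar q}}$, where $W$ is the Clifford encoding isometry
\begin{equation}\label{eq:W}
W\ket{x+U}=|U|^{-1/2}\sum_{x'\in x+U}(-1)^{q_0(x')}\ket{x'}.
\end{equation}
Given the cell and a vector $u$, the operators $Y_q(u)$ and $Y_{\bar q}(u+U)$ determine each other.

\subsection{Ensembles of phase states}

For $\vec x\in V^t$ let $\gamma(\vec x)=\sum_ix_ix_i^\top$. For a symmetric matrix $Z$ put $\langle q,Z\rangle=\Tr(ZA)$, so that $\langle q,\gamma(\vec x)\rangle=\sum_iq(x_i)$. This pairing identifies the symmetric matrices with the dual of $\Q(V)$. Let $w(\gamma)=\Pr_{\vec x}[\gamma(\vec x)=\gamma]$, and let $\ket\gamma$ be the normalized uniform superposition of the tuples with $\gamma(\vec x)=\gamma$. For a distribution $\mu$ on $\Q(V)$,
\begin{equation}\label{eq:rho}
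\rho_\mu:=\E_{q\sim\mu}\psi_q^{\otimes t}=\sum_{\gamma,\gamma'}\sqrt{w(\gamma)w(\gamma')}\,\widehat\mu(\gamma+\gamma')\ket\gamma\bra{\gamma'},\qquad \widehat\mu(Z):=\E_{q\sim\mu}(-1)^{\langle q,Z\rangle}.
\end{equation}
The uniform distribution gives $\rho_P:=\sum_\gamma w(\gamma)\ket\gamma\bra\gamma$.

Each $\gamma$ has its image inside one of the at most $4\cdot2^{t(n-t)}$ subspaces of dimension $t$. So for $t\le n$ the number of vectors $\ket\gamma$, and hence the rank of $\rho_\mu$, is at most
$$
\Delta(n):=2^{nt-t(t-1)/2+2}.
$$
Let $\Oc_t=\{O\in\F_2^{t\times t}:O^\top O=\id\}$. If $\vec x$ is linearly independent, then $\gamma(\vec x')=\gamma(\vec x)$ holds exactly when $\vec x'=O\vec x$ for some $O\in\Oc_t$, and this $O$ is unique~\cite[Section 2.3]{AS26}.

\begin{fact}\label{fact:rank}
Let $Z$ be symmetric of rank $d$, and suppose $\rank(\gamma(\vec x)+Z)\le t$. Then the space $\{c\in\F_2^t:\sum_ic_ix_i\in\im Z\}$ has dimension at least $d/2$. In particular $d\le2t$.
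\end{fact}
\begin{proof}
Let $e$ be this dimension. Let $P$ be the matrix whose rows are $x_1,\dots,x_t$ and a basis of $\im Z$, so $\rank P=t+d-e$. Then $\gamma(\vec x)+Z=P^\top(\id_t\oplus Z_0)P$ for an invertible $Z_0$. By Sylvester's inequality this has rank at least $t+d-2e$.
\end{proof}

\subsection{Known results}

\begin{fact}[{\cite[Section 5 and Appendix B]{AS26}}]\label{fact:AS}
There is a constant $C_0$ with the following property. If $n-k\ge C_0t$, then the acceptance probabilities of a $t$-copy protocol with $k$ qubits of memory on a uniformly random $\psi_q$ and on a Haar random state differ by at most $1/20$.
\end{fact}

A Haar random state has fidelity above $1/2$ with a fixed state with probability $2^{1-2^n}$, and $|\Stab|=2^{n^2/2+O(n)}$. We enlarge $C_0$ so that, on at least $C_0$ qubits, a Haar random state has $\Fid\le1/2$ with probability at least $0.99$.

\begin{fact}[{\cite[Section V]{BEGMS26}}]\label{fact:tester}
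With $n$ qubits of memory, $O(1/\varepsilon)$ copies of a possibly mixed $n$-qubit state suffice to distinguish $\Fid=1$ from $\Fid\le1-\varepsilon$, in polynomial time and with success probability $5/6$.
\end{fact}

The last fact is needed only for Theorem~\ref{thm:allk}. A \emph{$d$-restriction} in $\F_2^{n\times n}$ is a coset of a space $\{A:AV'=0,\ \im A\subseteq V''\}$, where $\dim V'+\operatorname{codim}V''=d$.

\begin{fact}[{\cite[Theorem 1.14]{EKL24}}]\label{fact:EKL}
Let $F:\F_2^{n\times n}\to\{0,1\}$ have mean at most $\beta$ on every $d$-restriction, and put $\widehat F(Z)=\E_AF(A)(-1)^{\Tr(ZA)}$. For every power of two $a\ge4$,
$$
\sum_{\rank Z=d}\widehat F(Z)^2\le2^{460d^2a}\,\E[F]\,\beta^{1-2/a}.
$$
\end{fact}

\section{Technical toolkit}

\subsection{Accepted sets}

\begin{definition}
A set $\cF\subseteq\Q(V)$ is \emph{$(k,t)$-accepted} if a single $t$-copy protocol with $k$ qubits of memory accepts every $\psi_q$ with $q\in\cF$ with probability at least $2/3$, and every pure state with $\Fid\le1/2$ with probability at most $1/3$.
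\end{definition}

The memory restriction enters our lower bounds only through the next lemma.

\begin{lemma}\label{lem:accepted}
Let $\cF$ be $(k,t)$-accepted and let $n-\dim U-k\ge C_0t$. Take any distribution on the members of $\cF$ in one $U$-cell, and let $\mu$ be its reduction to $\Q(V/U)$. Then $\frac12\|\rho_\mu-\rho_P\|_1\ge1/4$, where $\rho_P$ is formed over $V/U$.
\end{lemma}
\begin{proof}
Apply $W$ to each incoming copy and run the protocol. This is a protocol on $n-\dim U$ qubits with the same memory, and it accepts $\rho_\mu$ with probability at least $2/3$. The map $W^\dagger$ sends a stabilizer state to a multiple of a stabilizer state, so $\Fid(W\phi W^\dagger)\le\Fid(\phi)$. A Haar random state is therefore accepted with probability at most $1/3+0.01$. By Fact~\ref{fact:AS}, $\rho_P$ is accepted with probability below $0.4$.
\end{proof}

\subsection{An entropy inequality for stabilizers}

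\begin{lemma}\label{lem:ssa}
Let $v\in\F_2^{2n}$ be a random Pauli label, and let $\A\R$ be a quantum system in which $\A$ has $n$ qubits. Suppose that the state of $\A\R$ given $v$ is invariant under conjugation by the Pauli operator $P_v$ on $\A$. Then $H(v|\A\R)\le n+H(\A|\R)$.
\end{lemma}
\begin{proof}
Draw an independent uniform label $v'$, and let $\A'$ be $\A$ after applying $P_{v'}$. Then
\begin{gather*}
H(v',v+v',\A'\R)=2n+H(v\A\R),\qquad H(\A'\R)=n+H(\R),\\
H(v',\A'\R)=H(v+v',\A'\R)=2n+H(\A\R).
\end{gather*}
For the last equality, $P_{v'}$ and $P_{v+v'}$ have the same effect given $v$, and $v+v'$ is independent of $v$. By strong subadditivity, the two entropies in the first line add up to at most the two in the second. Rearranging proves the lemma.
\end{proof}

\subsection{Restricting an observable to a random cell}

For an operator $M$ on $t$ copies and a $U$-cell $\mathcal C$, define
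$$
M_{\mathcal C}:=\Pi\,(W^\dagger)^{\otimes t}MW^{\otimes t}\,\Pi,
$$
where $\Pi$ projects onto the linearly independent tuples in $(V/U)^t$.

\begin{lemma}\label{lem:contract}
Let $M$ be Hermitian and supported on the span of the vectors $\ket\gamma$, with $\|M\|\le1$ and $\Tr(M\rho_P)=0$. Let $t<n-L$, and let $\mathcal C$ be a uniformly random cell of a uniformly random $L$-dimensional subspace $U$. Then
$$
\E\|M_{\mathcal C}\|_2^2\le2^{3t+1-L}\Delta(n-L).
$$
\end{lemma}
\begin{proof}
Fix $U$. View linearly independent tuples $\xi,\xi'\in(V/U)^t$ as subsets of $V^t$ of size $2^{Lt}$. Let $S_Z(\xi,\xi')$ be the sum of the entries $M(\vec x,\vec x')$ over the pairs $(\vec x,\vec x')\in\xi\times\xi'$ with $\gamma(\vec x)+\gamma(\vec x')=Z$. By~\eqref{eq:W},
$$
M_{\mathcal C}(\xi,\xi')=2^{-Lt}\sum_Z(-1)^{\langle q_0,Z\rangle}S_Z(\xi,\xi').
$$
The modulus does not depend on the representative $q_0$, so we may average over a uniform $q_0\in\Q(V)$. This gives $\E|M_{\mathcal C}(\xi,\xi')|^2=2^{-2Lt}\sum_Z|S_Z(\xi,\xi')|^2$.

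\emph{The terms with $Z\ne0$.} Since $\xi'$ is independent, $\gamma$ is injective on $\xi'$, so $\vec x$ determines $\vec x'$. By Fact~\ref{fact:rank}, some nontrivial combination of the $x_i$ lies in $\im Z$, and $|\im Z|\le2^{2t}$. For a uniform $\vec x\in\xi$, each nontrivial combination is uniform on a coset of $U$. So $S_Z(\xi,\xi')$ has at most $2^{Lt}2^{3t-L}$ summands. By Cauchy--Schwarz, these terms contribute in total at most
$$
2^{3t-L-Lt}\|M\|_2^2\le2^{3t-L-Lt}\Delta(n)=2^{3t-L}\Delta(n-L).
$$

\emph{The terms with $Z=0$.} Let $f(\vec x)=\bra{\gamma(\vec x)}M\ket{\gamma(\vec x)}$. Then $|f|\le1$ and $\E f=\Tr(M\rho_P)=0$. The sum $S_0(\xi,\xi')$ is empty unless $\xi'=O\xi$ for some $O\in\Oc_t$. In that case its summands are $M(\vec x,O\vec x)=f(\vec x)/|\Oc_t|$. Hence these terms contribute
$$
\frac1{|\Oc_t|}\sum_{\xi}\Big(\E_{\vec x\in\xi}f(\vec x)\Big)^2.
$$
Averaging over cosets of $U^t$ keeps only the Fourier characters that are trivial on $U^t$. A fixed nontrivial character is trivial on $U^t$ with probability at most $2^{-L}$. By Parseval, the expected contribution is at most $2^{(n-L)t-L}/|\Oc_t|$.

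Finally, at least half of the tuples in $(V/U)^t$ are independent, and they form at most $\Delta(n-L)$ orbits of size $|\Oc_t|$. So the last bound is at most $2^{1-L}\Delta(n-L)$. Adding the two contributions completes the proof.
\end{proof}

\section{Certificate upper bound}\label{sec:upper}

Measurements in two bases are the standard way to verify a known CSS state~\cite{AC12,ZYZ24}. They also test an unknown one. The soundness proof uses the observation of~\cite{GNW21} that Pauli operators with large expectation values commute.

\begin{lemma}\label{lem:css}
Measure one copy of $\rho$ in the computational basis and another in the Hadamard basis, with outcomes $x$ and $z$, and reject if $x\cdot z=1$. Every state $\ket S=|S|^{-1/2}\sum_{x\in S}\ket x$ with $S\le\F_2^n$ is accepted with certainty. If $\rho$ is rejected with probability $\delta$, then $\bra S\rho\ket S\ge1-14\delta$ for some subspace $S$.
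\end{lemma}
\begin{proof}
On $\ket S$ we have $x\in S$ and $z\in S^\perp$. In general,
$$
\E_x\Tr(\rho\X^x)=\E_z\Tr(\rho\Z^z)=\E(-1)^{x\cdot z}=1-2\delta.
$$
Let $S_1=\{x:\Tr(\rho\X^x)>1/\sqrt2\}$ and $S_2=\{z:\Tr(\rho\Z^z)>1/\sqrt2\}$. By Markov's inequality, each of the events $x\notin S_1$ and $z\notin S_2$ has probability at most $7\delta$.

The squared expectations of two anticommuting Pauli operators add up to at most $1$. So with $S=\spn S_1$ we have $S_2\subseteq S^\perp$. The projectors for the events $x\in S$ and $z\in S^\perp$ commute, and their product is $\ket S\bra S$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Every stabilizer state is mapped to a graph state by single-qubit Cliffords~\cite{VDD04}. The certificate names these gates using $O(n)$ bits. The rest depends on $k$.

If $k\le n/2$, split the qubits into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The certificate lists the edges inside the parts, using at most $n^2/4$ bits, and the verifier undoes them with controlled-$\Z$ gates. The honest state becomes proportional to $\sum_{a,b}(-1)^{b^\top\Gamma a}\ket{a,b}$ for some matrix $\Gamma$. Hadamard gates on the second part turn it into $\sum_a\ket{a,\Gamma a}$. The verifier then runs the test of Lemma~\ref{lem:css} $O(1/\varepsilon)$ times.

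If $k>n/2$, use parts of sizes $k$ and $n-k$. The certificate lists the edges between the parts, using $k(n-k)$ bits, and the verifier undoes them. It applies Fact~\ref{fact:tester} to each part, on separate copies, and accepts if both tests do. Honest inputs pass with probability at least $2/3$. If both marginals had $\Fid>1-\varepsilon/2$, the whole state would have $\Fid>1-\varepsilon$. So on a far input one of the tests rejects with probability at least $5/6$.

In both cases any certificate only specifies a Clifford unitary, which preserves $\Fid$. Soundness therefore holds for every certificate.
\end{proof}

There are $2^{n^2/4+O(1)}$ subspaces of $\F_2^n$, and $2^{(k^2+(n-k)^2)/2+O(n)}$ products of two stabilizer states of the given sizes. So the two tests also show that the bound in Theorem~\ref{thm:family} is attained.

\section{An inverse theorem for ensembles of phase states}\label{sec:inverse}

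\begin{definition}
An \emph{$r$-sample predictor} is a function that receives $Y_q(z_1),\dots,Y_q(z_r)$, for independent uniform $z_i\in V$, and outputs an element of $G(V)$. It \emph{succeeds} if the output is $Y_q(u)$ for some $u\notin\spn(z_1,\dots,z_r)$.
\end{definition}

For a uniform $q$, no predictor succeeds with probability above $2^{r-n}$.

\begin{theorem}\label{thm:inverse}
Fix $\eta>0$ and let $n$ be sufficiently large. Let $\eta n\le r\le n/2$ and $1\le t\le r/1000$. If a distribution $\mu$ on $\Q(V)$ satisfies $\frac12\|\rho_\mu-\rho_P\|_1\ge1/10$, then some $r$-sample predictor succeeds with probability at least $2^{-r/4}$ when $q\sim\mu$.
\end{theorem}

For the rest of this section, assume that every $r$-sample predictor succeeds with probability below $\delta:=2^{-r/4}$. Implied constants may depend on $\eta$.

Draw $q\sim\mu$ and independent uniform vectors $y_1,y_2,\dots\in V$. For $j\le r$ define
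$$
U_j=\spn(y_1,\dots,y_j),\qquad D_j=(y_1,\dots,y_j,[q]_{U_j}),\qquad G_j=G(V/U_j),
$$
and let $n_j=\dim V/U_j\ge n-j\ge n/2$. With $\bar q$ the reduction of $q$ modulo $U_j$, the \emph{next sample} is
$$
Y_j:=Y_{\bar q}(y_{j+1}+U_j)\in G_j.
$$
We also use a second sample $Y_j':=Y_{\bar q}(y_{j+2}+U_j)\in G_j$. The record $D_{j+1}$ is equivalent to $(D_j,Y_j)$ together with independent randomness, namely the choice of $y_{j+1}$ within its coset. In the same way, given $D_{j+1}$, the sample $Y'_j$ is equivalent to $Y_{j+1}$ together with $n_j-n_{j+1}$ independent uniform bits.

Let $p_j$ be the law of $Y_j$ given $D_j$, and let $\pi_j$ be the law it would have if $\bar q$ were uniform. Both give the identity probability $2^{-n_j}$, and $\pi_j$ gives every other possible value probability $4^{-n_j}$. Hence $p_j\le2^n\pi_j$. The average relative entropy $d_j:=\E D(p_j\|\pi_j)$ therefore lies in $[0,n]$, and
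\begin{equation}\label{eq:HY}
H(Y_j|D_j)=2\E n_j-d_j-O(n2^{-n/2}).
\end{equation}

\subsection{Random stabilizers are nearly uniform}

Put $\ell=r/10$. We first show that multiplication by the next sample mixes rapidly.

\begin{lemma}\label{lem:mix}
For $j\le r$ there is a function $\lambda_j\ge0$ of $D_j$, with $\E\lambda_j\le2^{-\ell}$, such that for every $f:G_j\to\mathbb R$,
$$
\sum_{g,g'\in G_j}p_j(g')f(g)f(g'g)\le\frac{(\sum_gf(g))^2}{|G_j|}+\lambda_j\sum_gf(g)^2.
$$
\end{lemma}
\begin{proof}
Let $\omega$ be the maximum of $\Pr[Y_{\bar q}(u)=g\mid D_j]$ over nonzero $u\in V/U_j$ and $g\in G_j$. A predictor can output a lift of this best guess. Its $\X$-part falls into $U_r$ with probability at most $2^{r-n}\le1/2$, whatever $q$ is. So $\E\omega\le2\delta$.

Decomposing the regular representation, the inequality holds with $\lambda_j$ the largest norm of $\sum_gp_j(g)\varrho(g)$ over nontrivial irreducible representations $\varrho$. For the character indexed by $(a,b)\ne0$, this sum is
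$$
\E(-1)^{u\cdot(b+B_{\bar q}a)}=\Pr[B_{\bar q}a=b\mid D_j]\le\min\{1,2\omega\}\le\sqrt{2\omega}.
$$
For the defining representation it is $\sigma=\E[\psi_{\bar q}\mid D_j]$. Taking two conditionally independent draws $\bar q,\bar q'$ gives
$$
\|\sigma\|^2\le\Tr\sigma^2\le\E_u\Pr[Y_{\bar q}(u)=Y_{\bar q'}(u)\mid D_j]\le2^{-n_j}+\omega.
$$
Thus $\E\lambda_j\le(4\delta+2^{-n/2})^{1/2}\le2^{-\ell}$.
\end{proof}

Next we show that the samples avoid sparse sets. Put $a_0=\log^3n$.

\begin{lemma}\label{lem:tail}
Let $j\le3r/4$. If $S\subseteq G_j$ is determined by $D_j$ and always has density at most $2^{-a_0}$, then $\Pr[Y_j\in S]<n^{-4}$.
\end{lemma}
\begin{proof}
Say that $(j,a,b)$ \emph{occurs} if some set $S\subseteq G_j$, determined by $D_j$ and of density at most $2^{-a}$, has $\Pr[Y_j\in S]\ge2^{1-b}$. We claim that for $j<r$ and $b\ge2$,
\begin{equation}\label{eq:step}
(j,a,b)\text{ occurs}\quad\Longrightarrow\quad(j+1,\ a+\min\{a,\ell\}-3b,\ 2b)\text{ occurs}.
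\end{equation}

Write $\theta=2^{1-b}$ and $a'=a+\min\{a,\ell\}$. Let $S'=\{g\in S:Y_jg\in S\}$, which is determined by $D_{j+1}$. Given $q$ and $D_j$, the operators $Y'_j$ and $Y_jY'_j$ are independent, and each is distributed as $Y_j$. By Jensen's inequality, $\Pr[Y'_j\in S']\ge\theta^2$.

By Lemma~\ref{lem:mix}, the expected density of $S'$ is at most $2^{-2a}+2^{-a-\ell}\le2^{1-a'}$. Replace $S'$ by the empty set whenever its density exceeds $4\theta^{-2}2^{-a'}$, which happens with probability at most $\theta^2/2$.

Given $D_{j+1}$, the sample $Y_{j+1}$ is a function of $Y'_j$. Since $|G_{j+1}|\ge|G_j|/4$, the image of $S'$ under this function has density at most $16\theta^{-2}2^{-a'}\le2^{3b-a'}$. It contains $Y_{j+1}$ with probability at least $\theta^2/2=2^{1-2b}$. This proves~\eqref{eq:step}.

Now suppose $(j,a_0,1+4\log n)$ occurs, and iterate. While $a\le\ell$, each step doubles $b$ and lowers $a/b$ by $3/2$. The ratio starts above $(\log^2n)/5$, so it stays above $(\log^2n)/6$ for $\lceil\log n\rceil$ such steps. Hence $a$ exceeds $\ell$ within that many steps. When it first does, $a\le2\ell$, and so $b\le12\ell/\log^2n$.

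During the next $\lceil6n/\ell\rceil=O(1)$ steps we have $3b\le\ell/2$, so each step raises $a$ by at least $\ell/2$. After $O(\log n)$ steps in total we reach $a>3n$. A set of that density is empty, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:uniform}
We have $d_j<n^{-2}$ for all $j\le r/2$.
\end{lemma}
\begin{proof}
Let $j\le3r/4$ and $\mathrm{BC}=\sum_g\sqrt{p_j(g)\pi_j(g)}$. We compare two estimates of $I(Y_j;Y'_j|D_j)$. First, $H(Y'_j|Y_j,D_j)=H(Y_{j+1}|D_{j+1})+\E[n_j-n_{j+1}]$. Together with~\eqref{eq:HY} this gives
\begin{equation}\label{eq:Iupper}
I(Y_j;Y'_j|D_j)\le1+d_{j+1}-d_j+2^{-\Omega(n)}.
\end{equation}

Second, fix $D_j$, drop the subscript $j$ from $Y,Y',p$, and let $p^{(2)}$ be the joint law of $(Y,Y')$. The product $Y'Y$ has law $p$, so $\E\log(p(Y'Y)/p(Y))=0$. By Jensen's inequality,
$$
-I(Y;Y')=\E\log\left(\frac{p(Y)p(Y')}{p^{(2)}(Y,Y')}\sqrt{\frac{p(Y'Y)}{p(Y)}}\right)\le\log\sum_{g,g'}p(g')\sqrt{p(g)p(g'g)}.
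$$
Apply Lemma~\ref{lem:mix} with $f=\sqrt p$. We have $\sum_g\sqrt{p(g)}=2^{n_j}\mathrm{BC}-1+2^{-n_j/2}\le2^{n_j}\mathrm{BC}$. So the right side is at most
$$
\log(\mathrm{BC}^2/2+\lambda_j)\le-1-(1-\mathrm{BC})+3\lambda_j.
$$
Averaging over $D_j$ and comparing with~\eqref{eq:Iupper} yields
\begin{equation}\label{eq:increment}
d_{j+1}-d_j\ge\E[1-\mathrm{BC}]-2^{-\Omega(n)}.
\end{equation}

The function $x\ln x-x+1$ is at most $O(a_0)(\sqrt x-1)^2$ on $[0,2^{a_0}]$, and at most $nx$ on $[2^{a_0},2^n]$. Apply this to $x=p_j/\pi_j$ and average over $\pi_j$. The set where $p_j>2^{a_0}\pi_j$ has density at most $2^{-a_0}$, so Lemma~\ref{lem:tail} gives
$$
d_j\le O(a_0)\E[1-\mathrm{BC}]+O(n^{-3}).
$$
With~\eqref{eq:increment}, this shows that $d_j\ge n^{-2}$ implies $d_{j+1}\ge(1+\Omega(1/a_0))d_j$. If $d_j\ge n^{-2}$ held for some $j\le r/2$, the sequence would exceed $n$ within $O(\log^4n)$ further steps, which is impossible.
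\end{proof}

\subsection{From stabilizers to copies}

Let $\A_1,\dots,\A_t$ hold copies of $\psi_q$, and put $h(i,j)=H(\A_1\cdots\A_i|D_j)$. Since $W$ is an isometry, $h(i,j)$ is also the entropy of $i$ reduced copies. Let $L=\lfloor r/4\rfloor$.

\begin{lemma}\label{lem:entropy}
We have $h(t,L)\ge(n-L)t-t^2/2-3t-1$.
\end{lemma}
\begin{proof}
Let $r'=\lfloor r/2\rfloor$, $1\le i\le t$ and $j<r'$. Given $D_j$, apply Lemma~\ref{lem:ssa} with $v$ the label of $Y_j$, with $\A$ the $i$th reduced copy, and with $\R$ the earlier ones. The sign of $Y_j$ adds at most one bit, so
$$
H(Y_j|\A_1\cdots\A_i,D_j)\le1+\E n_j+h(i,j)-h(i-1,j).
$$
The left side equals $H(Y_j|D_j)-h(i,j)+h(i,j+1)$. By~\eqref{eq:HY} and Lemma~\ref{lem:uniform}, $H(Y_j|D_j)\ge2\E n_j-1$. Hence
$$
2h(i,j)\ge h(i-1,j)+h(i,j+1)+n-j-2.
$$
Compare this with the function
$$
\varphi(i,j)=(n-j)i-i^2/2-3i-n^22^i(2/3)^{r'-j},
$$
which satisfies $2\varphi(i,j)=\varphi(i-1,j)+\varphi(i,j+1)+n-j-5/2$. When $i=0$ or $j=r'$ we have $\varphi\le0\le h$. Induction upwards in $i$ and downwards in $j$ gives $h\ge\varphi$ everywhere. At $(t,L)$ the last term of $\varphi$ has size $o(1)$.
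\end{proof}

\subsection{Proof of Theorem~\ref{thm:inverse}}

The event $\dim U_L<L$ has probability at most $2^{L-n}$. It contributes $o(1)$ to every average below, and we leave it out. Let $\sigma$ be the state of the $t$ reduced copies given $D_L$. Its rank is at most $\Delta:=\Delta(n-L)$. Let $\beta$ be the total weight of its eigenvalues above $2^{L/2}/\Delta$, and let $\sigma'$ be $\sigma$ with those eigenvalues removed.

The difference $\log\Delta-H(\sigma)$ is the sum of $x\log(x\Delta)$ over the nonzero eigenvalues $x$. Each summand is at least $-1/\Delta$, so $\log\Delta-H(\sigma)\ge\beta L/2-1$. By Lemma~\ref{lem:entropy}, the left side has mean at most $3.5t+3+o(1)$. Therefore
$$
\E\beta\le16t/L<0.07.
$$

Let $0\preceq E\preceq\id$ be any test on $t$ copies. Let $M$ be the compression of $E-\Tr(E\rho_P)\id$ to the span of the vectors $\ket\gamma$. Then $M$ satisfies the hypotheses of Lemma~\ref{lem:contract}, and $\Tr(M\rho_\mu)=\Tr(E(\rho_\mu-\rho_P))$.

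The state $\sigma$ has a uniform diagonal, so $\Tr((\id-\Pi)\sigma')\le2^{t+L-n}$. By the gentle measurement lemma, $\|\sigma'-\Pi\sigma'\Pi\|_1=o(1)$. Also $\|\sigma'\|_2^2\le2^{L/2}/\Delta$. Since $\rho_\mu=\E[W^{\otimes t}\sigma(W^\dagger)^{\otimes t}]$, Cauchy--Schwarz gives, with $\mathcal C=[q]_{U_L}$,
$$
|\Tr(M\rho_\mu)|\le\E\beta+\E\min\Big\{1,\ \|M_{\mathcal C}\|_2\sqrt{2^{L/2}/\Delta}\Big\}+o(1).
$$
By the chain rule and Lemma~\ref{lem:uniform}, the law of $D_L$ has relative entropy $\sum_{j<L}d_j\le1/n$ from its law for a uniform $q$. By Pinsker's inequality we may take $\mathcal C$ uniform in the second expectation, at a cost of $o(1)$. Lemma~\ref{lem:contract} then bounds that expectation by $2^{(3t+1-L/2)/2}=o(1)$.

We conclude that $\frac12\|\rho_\mu-\rho_P\|_1<1/10$, which proves the theorem. \qed

\section{Certificate lower bounds}

\subsection{Each random stabilizer yields another}

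Fix $0<\eta\le1/100$ and let $n$ be sufficiently large. Put
$$
r=\lceil\eta n\rceil,\qquad\delta=2^{-r/4},\qquad m=\min\{n-k,n/2\}.
$$
Let $\cF$ be $(k,t)$-accepted, where $t\le r/\max\{1000,C_0\}$. Lemma~\ref{lem:accepted} and Theorem~\ref{thm:inverse} together give the following.

\begin{corollary}\label{cor:predict}
Let $\dim K\le m-r$, and take a nonempty subset of $\cF$ inside one $K$-cell. The uniform distribution on its reduction to $V/K$ has an $r$-sample predictor with success probability at least $\delta$.
\end{corollary}

We want to run such a predictor many times. The obstacle is that, for a fixed $q$, its outputs might concentrate on a small set of stabilizers. In that case we learn those stabilizers, fix them, and obtain a new predictor. The corollary lets us repeat this until about $m$ generators are fixed.

\begin{proposition}\label{prop:extend}
Let $3r\le J\le m$. Let $y\in V^J$ be uniform, with span $T$. Let $C_1,\dots,C_{4^r}$ be independent uniform $r\times J$ matrices of rank $r$. For every $\cG\subseteq\cF$ there are a subset $\cG'$ of size at least $(\delta/2)^n|\cG|$ and a decoder with the following property.

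For each $q\in\cG'$, with probability $1-o(1)$ over $y$ and the $C_i$, there is a hint of $O(rn)$ bits on which the decoder, given $y$, the $C_i$ and $[q]_T$, outputs a subspace $U\supseteq T$ of dimension at least $2J-9r$ together with $[q]_U$.
\end{proposition}

\begin{proof}
\textbf{Step 1: assigning keys.} This step does not depend on $y$ or the $C_i$. Each form $q$ carries a \emph{key} $(K,[q]_K)$. At the start $K=0$ and all forms in $\cG$ are active. Active forms always have $\dim K<J-2r$.

In each round, group the active forms by their keys, and fix a predictor for each group by Corollary~\ref{cor:predict}. Discard the forms on which it succeeds with probability below $\delta/2$. At least a $\delta/2$ fraction of each group remains.

Consider a remaining form $q$, and put $\bar V=V/K$. For $z\in\bar V^r$ let $u(z)$ be the $\X$-part of the prediction. Let $\Lambda(z)=u(z)+\spn z$ if the prediction succeeds, and $\Lambda(z)=\emptyset$ otherwise. Define
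$$
\nu(v)=\Pr_z[v\in\Lambda(z)],\qquad\text{so that}\quad\nu(0)=0\quad\text{and}\quad\sum_v\nu(v)\le2^r.
$$
Call $v$ \emph{heavy} if $\nu(v)\ge2^{6r-J}$, and let $\nu^+$ be the measure $\nu$ restricted to the heavy vectors.
\begin{itemize}
\item \emph{Light round.} If $\nu^+(\bar V)<\delta/4$, declare $q$ finished. The set $\mathcal L$ of successful $z$ for which $\Lambda(z)$ contains no heavy vector then has probability at least $\delta/4$.
\item \emph{Heavy round.} Otherwise choose a subspace $K'\le\bar V$ maximizing $\nu^+(K')-\delta\dim K'/(8n)$. This quantity is positive at $\bar V$, so $K'\ne0$. By maximality,
\begin{equation}\label{eq:robust}
\nu^+(K'\setminus K'')\ge\delta/(8n)\quad\text{for every hyperplane $K''$ of $K'$.}
\end{equation}
Replace $K$ by the preimage of $K'$ in $V$. Declare $q$ finished if now $\dim K\ge J-2r$.
\end{itemize}
After at most $n$ rounds no form is active. Let $\cG'$ be the set of finished forms. It has the required size.

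\textbf{Step 2: the decoder.} Fix $q\in\cG'$. The decoder replays its rounds. Suppose it knows the current key, and let $\bar y$ and $\bar T$ be the images of $y$ and $T$ in $\bar V$. It knows $Y_{\bar q}$ on $\bar T$, so it can run the current predictor on $z=C_i\bar y$. For any $v\in\Lambda(C_i\bar y)$, it can thus compute $v$ and $Y_{\bar q}(v)$ from $3r$ bits, which specify $i$ and an element of $\spn z$. The hint consists of at most $n$ such items, with markers between the rounds.

The key depends only on $q$, so $\bar y$ is uniform in $\bar V^J$. Let $C,C'$ be independent uniform $r\times J$ matrices of rank $r$. Their row spaces meet trivially except with probability $2^{2r-J}$, and then $C\bar y$ and $C'\bar y$ are independent and uniform. So for every event $\mathcal E\subseteq\bar V^r$,
\begin{equation}\label{eq:var}
\E_y\Pr_C[C\bar y\in\mathcal E]=\Pr[\mathcal E],\qquad\operatorname{Var}_y\Big(\Pr_C[C\bar y\in\mathcal E]\Big)\le2^{2r-J}\Pr[\mathcal E].
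\end{equation}
We show that a suitable hint exists for each round except with probability $2^{-\Omega(r)}$.

\textbf{Step 3: heavy rounds.} Let $\nu_y(v)=\Pr_C[v\in\Lambda(C\bar y)]$. For a heavy $v$, equation~\eqref{eq:var} gives $\E|\nu_y(v)-\nu(v)|\le2^{-2r}\nu(v)$. The sum of these errors over the heavy $v$ has mean at most $2^{-r}$. So it is at most $\delta/(16n)$ except with probability $2^{-\Omega(r)}$.

In that case~\eqref{eq:robust} shows that, for each hyperplane $K''$ of $K'$, the set $\Lambda(C\bar y)$ meets $K'\setminus K''$ with probability at least $2^{-r}\delta/(16n)$ over $C$. There are fewer than $2^n$ hyperplanes and $4^r$ independent matrices $C_i$. By a union bound, the vectors in $K'\cap\bigcup_i\Lambda(C_i\bar y)$ span $K'$ except with probability $2^{-\Omega(r)}$. The hint lists a basis of $K'$ among them, and the decoder obtains the next key.

\textbf{Step 4: the light round.} Let $\kappa=\dim K$. By~\eqref{eq:var} and Chebyshev's inequality, $\Pr_C[C\bar y\in\mathcal L]\ge\delta/8$ except with probability $2^{-\Omega(r)}$. We show that the corresponding predictions are spread over many cosets of $\bar T$. Write $z=C\bar y$ and $z'=C'\bar y$, and define
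$$
\operatorname{col}(y)=\Pr_{C,C'}\big[z,z'\in\mathcal L\ \text{ and }\ u(z)+u(z')\in\bar T\big].
$$
To bound its mean, we split into three cases.
\begin{itemize}
\item The row spaces of $C$ and $C'$ meet nontrivially. This has probability at most $2^{2r-J}$. In the other two cases they meet trivially, so $z$ and $z'$ are independent.
\item We have $u(z)+u(z')\in\spn(z,z')$. Then $\Lambda(z)$ and $\Lambda(z')$ intersect. For a fixed $z\in\mathcal L$ this has probability at most $\sum_{v\in\Lambda(z)}\nu(v)\le2^{7r-J}$.
\item We have $u(z)+u(z')\notin\spn(z,z')$. The space $\bar T$ is spanned by $z$, $z'$ and $J-2r$ further independent uniform vectors. It contains $u(z)+u(z')$ with probability at most $2^J/|\bar V|\le2^{\kappa-J}$, since $2J\le n$.
\end{itemize}
Hence $\operatorname{col}(y)\le2^{8r+\kappa-J}$ except with probability $3\cdot2^{-r}$.

Now take any subspace $\bar U\supseteq\bar T$ with $\dim(\bar U/\bar T)\le J-\kappa-9r$. Cauchy--Schwarz over the cosets of $\bar T$ in $\bar U$ gives
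$$
\Pr_C[z\in\mathcal L,\ u(z)\in\bar U]\le\sqrt{2^{J-\kappa-9r}\operatorname{col}(y)}\le2^{-r/2}\le\delta/16.
$$
Start from $\bar U=\bar T$ and go through the $C_i$ in order, adding each successful prediction that lies outside $\bar U$. While the dimension bound holds, every $C_i$ adds a vector with probability at least $\delta/16$. So we reach $\dim(\bar U/\bar T)\ge J-\kappa-9r$ except with probability $2^{-\Omega(r)}$. The hint lists the added vectors.

\textbf{Step 5: the output.} Modulo a fixed subspace of dimension at most $J-2r$, the vectors of $y$ are linearly independent except with probability $2^{2J-2r-n}\le2^{-2r}$. If the last round was heavy, the decoder outputs $U=K+T$, which then has dimension at least $2J-2r$. If it was light, the decoder outputs the preimage $U$ of $\bar U$, which has dimension at least $(\kappa+J)+(J-\kappa-9r)=2J-9r$. In both cases it knows $[q]_U$. A union bound over the rounds completes the proof.
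\end{proof}

\subsection{Counting accepted states}

\begin{theorem}\label{thm:count}
With the parameters above, $\log|\cF|\le n^2/2-s^*(n,k)+O(\sqrt\eta\,n^2)$, where the implied constant is absolute.
\end{theorem}
\begin{proof}
Let $b=\lceil\sqrt\eta\,n\rceil\ge3r$ and $R=\lfloor m/b\rfloor\le\eta^{-1/2}$. Apply Proposition~\ref{prop:extend} successively with $J=b,2b,\dots,Rb$. This leaves a set $\cG\subseteq\cF$ with
$$
|\cG|\ge(\delta/2)^{nR}|\cF|\ge2^{-O(\sqrt\eta\,n^2)}|\cF|.
$$
Run the $R$ decoders on initial segments of one sequence $y\in V^{Rb}$, and let $T_i=\spn(y_1,\dots,y_{ib})$. By averaging, we can fix $y$ and all the matrices so that, for at least half of the forms in $\cG$, every decoder has a valid hint.

We encode such a form $q$ in stages, starting from $U_0=0$. Suppose we have described a subspace $U_i\supseteq T_i$ of dimension at least $2ib-9r$, together with $[q]_{U_i}$. The values of $Y_q$ on the next $b$ vectors of $y$ take at most $b(n-2ib+9r)$ bits, and they complete the description of $[q]_{T_{i+1}}$. A hint of $O(rn)$ bits then gives $U_{i+1}$ and $[q]_{U_{i+1}}$. After $R$ stages, $N(n-\dim U_R)$ further bits identify $q$ within its cell.

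With $J=Rb$, the total length is at most
\begin{align*}
\sum_{i=0}^{R-1}b(n-2ib+9r)+N(n-2J+9r)+O(Rrn)
&=J(n-J)+\frac{(n-2J)^2}2+O(\sqrt\eta\,n^2)\\
&=\frac{n^2}2-J(n-J)+O(\sqrt\eta\,n^2).
\end{align*}
Since $m-b<J\le m$ and $m(n-m)=s^*(n,k)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Given $\zeta$, choose $\eta$ so that the error term in Theorem~\ref{thm:count} is below $\zeta n^2$. Suppose a verifier uses $t\le\eta n/\max\{1000,C_0\}$ copies. Some certificate works for at least $2^{N(n)-s}$ forms, and these make up a $(k,t)$-accepted set. For large $n$, Theorem~\ref{thm:count} gives $s>s^*(n,k)-\zeta n^2$. The finitely many remaining $n$ are covered by decreasing $c$, since $t\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
The Clifford group acts transitively on $\Stab$. So for some Clifford $C$, the set $\cF=\{q:C\ket{\psi_q}\in\mathcal S\}$ has density at least $|\mathcal S|/|\Stab|$ in $\Q(V)$. Applying $C$ before the test shows that $\cF$ is $(k,t)$-accepted. Hence $\log|\mathcal S|\le\log|\cF|+O(n)$, and Theorem~\ref{thm:count} applies for every fixed $\eta$. The matching families were treated in Section~\ref{sec:upper}.
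\end{proof}

\subsection{Proof of Theorem~\ref{thm:allk}}\label{sec:allk}

Let $c=\min\{10^{-6},1/(2C_0)\}$, and suppose that $s\le cn(n-k)$ and $1\le t<c(n-k)$. In particular $n>10^6$. Some certificate gives a $(k,t)$-accepted set $\cF$ of density at least $2^{-s}$. We find a cell in which $\cF$ looks uniform.

\paragraph{Choosing the cell.} Choose a subspace $U$ and a $U$-cell that maximize $\alpha\,2^{-n\dim U/10}$, where $\alpha$ is the density of $\cF$ in the cell. Comparing with $U=0$ shows that $\alpha\ge2^{-s}$ and $\dim U\le10s/n\le10c(n-k)$. Thus $n':=n-\dim U$ satisfies $n'-k\ge C_0t$ and $n'-3t\ge0.8n$.

Identify $V/U$ with $\F_2^{n'}$, and let $\mu$ be uniform on the reduction of the part of $\cF$ in this cell. Let $F(A)=1$ if the form $x^\top Ax$ is in the support of $\mu$, and $F(A)=0$ otherwise. Then $\E F=\alpha$, and $\widehat\mu(Z)=\widehat F(Z)/\alpha$ for symmetric $Z$.

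\paragraph{Bounding the Fourier weight.} Consider a $d$-restriction given by $V'$ and $V''$. Put $K=V'+(V'')^\perp$, so $\dim K\le d$. The restriction is a disjoint union of cosets of $\{A:AK=A^\top K=0\}$, and each of these maps uniformly onto a $K$-cell. By our choice of cell, $F$ has mean at most $2^{nd/10}\alpha$ on the restriction. Fact~\ref{fact:EKL} now gives
$$
w_d:=\sum_{\rank Z=d}\widehat\mu(Z)^2\le2^{460d^2a+nd/10+2s/a}.
$$
If $d\le n/20000$, take for $a$ the power of two in $(n/(9200d),\,n/(4600d)]$. Each of the three terms in the exponent is then at most $nd/10$. If $d>n/20000$, Parseval gives $w_d\le1/\alpha\le2^s\le2^{nd/10}$. In both cases $w_d\le2^{0.3nd}$.

\paragraph{Bounding the trace distance.} By Cauchy--Schwarz and~\eqref{eq:rho},
$$
\|\rho_\mu-\rho_P\|_1^2\le\big\|\rho_P^{-1/2}(\rho_\mu-\rho_P)\big\|_2^2\le\sum_{Z\ne0}\widehat\mu(Z)^2\Pr_{\vec x}[\rank(\gamma(\vec x)+Z)\le t].
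$$
Let $\rank Z=d$. By Fact~\ref{fact:rank}, the event on the right requires $d\le2t$, and it requires $\lceil d/2\rceil$ linearly independent vectors $c\in\F_2^t$ with $\sum_ic_ix_i\in\im Z$. By a union bound its probability is at most
$$
(2^t\cdot2^{d-n'})^{\lceil d/2\rceil}\le2^{-(n'-3t)d/2}\le2^{-0.4nd}.
$$
Therefore $\|\rho_\mu-\rho_P\|_1^2\le\sum_{d\ge1}2^{-0.1nd}<1/4$. This contradicts Lemma~\ref{lem:accepted} and proves the theorem. \qed

\end{document}
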